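# Reinforcement Learning Without Policy Degradation: A Capacity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weaver and Baxter showed that TD(λ) can replace a good policy by a worse one, and asked for an update rule that cannot. We determine how fast such a rule can learn. We consider episodic problems with bounded returns, and learners that may run test episodes and hold mixtures of policies, but whose expected policy value must never fall in any environment. Suppose a target policy has value $a$, the initial policy has value $b<a$, and their log-likelihood ratio concentrates about $K\to\infty$. In the worst case over returns, reaching value $a$ takes $(1+o(1))K/C(a,b)$ episodes, where $C(a,b)$ is the Shannon capacity of a binary channel. The lower bound holds even if the learner is told the target, and a sibling-difference update that is given the target attains it. Without the concentration assumption, we give a finite-sample method that follows the output of any learning algorithm. For deterministic targets, its worst-case shortfall after $n$ episodes is optimal for every transition law and initial policy, up to a polylogarithmic factor and an additive $O(\sqrt{\log n/n})$.

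## 1 Introduction

A learning algorithm can reduce its approximation error while its policy gets worse. Weaver and Baxter [1] observed this for TD(λ), in small systems and in backgammon, and asked whether some update rule excludes it. Their algorithm, STD(λ), learns from differences between sibling states, and they showed that its limiting policy does not degrade in a two-state system. A rule that never updates also avoids degradation, so the general question is one of speed: how quickly can a policy improve if it must never get worse in expectation?

Consider a game of 100 binary decisions. One sequence of decisions wins with probability 0.55, and all others win with probability 0.45. The learner starts by tossing coins, and is told which sequence is believed to be good. Five hundred trials of each policy would pick the better one with probability above 0.99. However, a learner that avoids degradation in every environment needs more than 12,000 episodes before it plays that sequence nine times out of ten. Its policy has to change by 100 bits, and each win or loss carries about 0.0072 bits.

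We show that this ratio is the general answer. In section 2 we prove a conservation law for learners that avoid degradation. It implies that a learner restricted to memoryless policies, greedy or randomised, can never change its policy. In section 3 we derive a speed limit: the policy moves away from its starting point no faster than the capacity of the channel from trajectories to returns. In section 4 we present an update on pairs of sibling *policies* which reaches the limit. This gives our main result, a sharp threshold at $K/C(a,b)$ episodes when the log-likelihood ratio concentrates and the returns are worst-case. Section 5 removes the concentration assumption, at the cost of logarithmic factors and with a matching lower bound for deterministic targets.

### 1.1 Previous work on monotone improvement

Conservative policy iteration [2] and high confidence policy improvement [3] allow a small probability of accepting a worse policy. They do not guarantee improvement in expectation.

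The exact requirement is known in the theory of learning automata as *absolute expediency* [4]. Börgers, Morales and Sarin [5] characterised such rules for a single decision. They showed that the expected update vanishes when all actions are equally good. Lemma 1 extends their observation to trajectories and to arbitrary learners.

The closest previous work is that of Bousquet et al. [6], who make any classifier monotone in expectation with excess error $O(\sqrt{\log n/n})$. Their construction uses the symmetry of the zero-one loss. Mhammedi [7] obtained weaker forms of monotonicity for bounded losses. In section 5 we borrow the doubling schedule and the shrinking reserve of randomness from [6]. None of these works determines the cost of monotonicity in sequential problems.

Several other tools are borrowed. The linear representation of policies is the sequence form [8]. The signal in Algorithm 1 is a Kelly bet [9] on a randomised label, as used for two-sample testing in [10]. Lemma 4 uses the second-order analysis of the Prod algorithm [11]. Likelihood ratios are also capped against a reference policy in [12]. Finally, it has been argued informally that policy gradient methods gain only $O(1)$ bits per episode [13]. Theorem 1 proves a statement of this kind for every learner that avoids degradation.

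## 2 Rules That Must Degrade

### 2.1 Episodes, plans and learners

Observations $x$ and actions $d$ come from countable sets. A *history* is a finite, possibly empty, sequence $h=(x_1,d_1,\dots,x_s,d_s)$. Given the history, the *dynamics* randomly either produce another observation or end the episode. We assume that episodes end with probability one under every policy. The final history $\tau$ is the *trajectory*.

An *environment* consists of dynamics and a law for the return $R\in[0,1]$ given $\tau$. A policy $\mu$ may be randomised and may depend on the history. It induces a law $P^\mu$ on trajectories and has value $J(\mu)=\mathbb E^\mu R$. A discounted problem with restarts and rewards in $[0,1]$ is a special case: end the episode with probability $1-\alpha$ after each step and return the last reward.

The *plan* $\mu[h]$ is the product of the probabilities that $\mu$ gives to the actions in $h$. It satisfies

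$$\mu[\emptyset]=1,\qquad \sum_d\mu[hxd]=\mu[h]\quad\text{for all }h,x. \tag{1}$$

Conversely, every non-negative solution of (1) is the plan of the policy $\mu(d\mid hx)=\mu[hxd]/\mu[h]$. We identify policies with plans, so sums of policies and inequalities between them refer to plans. We have

$$P^\mu(\tau)=\omega(\tau)\,\mu[\tau],$$

where $\omega$ depends only on the dynamics. Hence $P^\mu$ and $J(\mu)$ are linear in $\mu$.

A *learner* starts from a given policy $\pi_0$ and holds a policy $\pi_t$, the *incumbent*, after $t$ episodes. It may run any policy in each episode. Let $\mathcal F_t$ contain everything it has observed or drawn by the end of episode $t$. The learner is **non-degrading** if, in every environment,

$$\mathbb E[J(\pi_{t+1})\mid\mathcal F_t]\ge J(\pi_t)\quad\text{for all }t.$$

It is **safe** if, in every environment, $\mathbb EJ(\pi_n)\ge J(\pi_0)$ for all $n$. Our algorithms are non-degrading. Our lower bounds need only the weaker property of safety.

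### 2.2 Flat environments

Call an environment *flat* if $\mathbb E[R\mid\tau]$ is a constant. Let $\bar P_n=\mathbb EP^{\pi_n}$ be the trajectory law of the incumbent, averaged over training runs.

**Lemma 1.** *For a safe learner in a flat environment, $\bar P_n=P^{\pi_0}$ for every $n$.*

*Proof.* Let $\theta$ be the constant, and let $G$ be a set of trajectories. Modify the environment so that in each episode, with probability $\varepsilon$, the return is replaced by $\mathbf 1\{\tau\in G\}$. A policy $\pi$ now has value $(1-\varepsilon)\theta+\varepsilon P^\pi(G)$. Safety therefore gives $\mathbb EP^{\pi_n}(G)\ge P^{\pi_0}(G)$ in the modified environment.

Runs in the two environments can be coupled to agree with probability at least $1-n\varepsilon$. Letting $\varepsilon\to0$ gives $\bar P_n(G)\ge P^{\pi_0}(G)$ in the original environment. The same holds for the complement of $G$. □

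Any environment can be *flattened* by replacing $R$ with $1-R$ on the toss of a fair coin in each episode.

Call a policy *memoryless* if its action distribution depends only on the current observation. Greedy and softmax policies computed from the current features are of this kind.

**Proposition 1.** *If a safe learner's incumbents are all memoryless, then $\pi_n=\pi_0$ almost surely, in every environment.*

*Proof.* Fix an environment and an observation $x$. Build a flat environment as follows. With probability $1/2$, an episode is drawn from the flattened original. Otherwise it shows $x$ twice and returns $1/2$. Applying Lemma 1 to the trajectory $(x,d,x,d')$ gives

$$\mathbb E[\pi_n(d\mid x)\,\pi_n(d'\mid x)]=\pi_0(d\mid x)\,\pi_0(d'\mid x).$$

Summing over $d'$ shows that $\pi_n(d\mid x)$ has mean $\pi_0(d\mid x)$. Taking $d'=d$ shows that it has variance zero. With probability $4^{-n}$ the first $n$ episodes are unmodified episodes of the original environment, so the equality holds almost surely there too. There are only countably many pairs $(x,d)$. □

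Thus, if distinct states may share features, no step size makes a non-trivial TD, STD or policy gradient rule over memoryless policies safe. We will use mixtures of policies instead.

## 3 A Speed Limit on Improvement

Logarithms are natural. Let $B_r$ be the Bernoulli law with mean $r$, and let $\mathrm{kl}(r,\theta)=\mathrm{KL}(B_r\|B_\theta)$. Define

$$I(w,a,b)=\min_\theta\,\bigl[w\,\mathrm{kl}(a,\theta)+(1-w)\,\mathrm{kl}(b,\theta)\bigr].$$

This is the mutual information between $Z\sim B_w$ and an output drawn from $B_a$ if $Z=1$ and from $B_b$ if $Z=0$. It is continuous on $[0,1]^3$. For $0\le b<a\le1$, the capacity of this channel is

$$C(a,b)=\max_wI(w,a,b)=\min_\theta\max\{\mathrm{kl}(a,\theta),\mathrm{kl}(b,\theta)\}>0. \tag{2}$$

The second equality is [14, Theorem 13.1.1]. The maximum is attained at some $w\in[1/e,1-1/e]\subset[1/3,2/3]$ [15].

**Theorem 1.** *Every safe learner satisfies the following, for all $n$ and all sets $G$ of trajectories.*

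*(a) In every environment, $\bar P_n(G)\le2^nP^{\pi_0}(G)$.*

*(b) Suppose $R\in\{0,1\}$ and $b\le\Pr(R=1\mid\tau)\le a$ for all $\tau$. Write $C=C(a,b)$. Then*

$$\mathrm{KL}(\bar P_n\,\|\,P^{\pi_0})\le nC. \tag{3}$$

*Moreover, there is a constant $V$, depending only on $a$ and $b$, such that for all $y>0$,*

$$\bar P_n(G)\le e^{nC+y}P^{\pi_0}(G)+nV/y^2. \tag{4}$$

*Proof.* (a) Flatten the environment and apply Lemma 1. With probability $2^{-n}$ no return is altered, and conditional on this the run has its original law. Hence $P^{\pi_0}(G)\ge2^{-n}\bar P_n(G)$.

(b) Let $\theta\in(0,1)$ attain the minimum in (2). By convexity, $\mathrm{kl}(r,\theta)\le C$ for all $r\in[b,a]$. Compare the environment with the flat one that has the same dynamics and returns drawn from $B_\theta$. Writing $r(\tau)=\Pr(R=1\mid\tau)$, the log-likelihood ratio of the two runs is

$$L=\sum_{t=1}^n\log\frac{B_{r(\tau_t)}(R_t)}{B_\theta(R_t)}.$$

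In the true environment each term has conditional mean at most $C$. Its conditional variance is at most

$$V=\max_{r\in[0,1]}\mathbb E_{R\sim B_r}\log^2\frac{B_r(R)}{B_\theta(R)}<\infty.$$

After the run, draw one trajectory from $\pi_n$. Its law is $\bar P_n$ in the true environment and, by Lemma 1, $P^{\pi_0}$ in the flat one. The data processing inequality gives (3).

Changing measure on the event $\{L\le nC+y\}$ gives the first term of (4). The complementary event has probability at most $nV/y^2$, by Chebyshev's inequality for the martingale part of $L$. □

The observations play no part in these bounds. They may even spell out the optimal policy.

For the game of section 1, let $q$ be the probability that $\bar P_n$ gives to the good sequence. By data processing, the left side of (3) is at least $(100q-1)\log2$. Also $C(0.55,0.45)<0.00723\log 2$. So $q\ge0.9$ requires $n>12{,}000$. This game is a binary Markov decision process in the sense of [1]. The argument needs safety only when its two terminal win probabilities are varied.

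## 4 Improving Policy at Capacity

Lemma 1 says that a safe learner can only redistribute probability that $\pi_0$ already contains. We therefore write $\pi_0$ as a mixture in which a near copy of the target has very small weight, and then increase that weight as quickly as the returns allow.

### 4.1 Sibling policies

Fix a target policy $\mu$. Let

$$\ell(h)=\log\frac{\mu[h]}{\pi_0[h]},$$

with $\ell(h)=-\infty$ if $\mu[h]=0$. Let $\ell^*(h)\ge0$ be the maximum of $\ell$ over the prefixes of $h$. When no argument is shown, these are evaluated at the trajectory. Define

$$u(\kappa)=P^\mu(\ell^*>\kappa).$$

Write $\mathrm{TV}(\rho,\rho')$ for the total variation distance between $P^\rho$ and $P^{\rho'}$. It bounds $|J(\rho)-J(\rho')|$.

**Lemma 2.** *For every $\kappa>0$ there is a policy $\mu^\kappa$, depending only on $\mu$, $\pi_0$ and $\kappa$, such that $\mu^\kappa\le e^\kappa\pi_0$ and $\mathrm{TV}(\mu,\mu^\kappa)\le u(\kappa)$. Furthermore, for every real $y$,*

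$$u(\kappa)\le P^\mu(\ell>y)+e^{y-\kappa},\qquad \kappa\,u(\kappa)\le2\,\mathrm{KL}(P^\mu\|P^{\pi_0})+2. \tag{5}$$

*Proof.* Put $f[h]=\mu[h]\mathbf 1\{\ell^*(h)\le\kappa\}$. Then $f\le e^\kappa\pi_0$ and $\sum_df[hxd]\le f[h]$. We construct $\mu^\kappa$ between $f$ and $e^\kappa\pi_0$ by induction, starting from $\mu^\kappa[\emptyset]=1$. Given $\mu^\kappa[h]$ and $x$, set

$$\mu^\kappa[hxd]=(1-s)f[hxd]+s\,e^\kappa\pi_0[hxd].$$

The sum over $d$ is at most $\mu^\kappa[h]$ when $s=0$, and at least $\mu^\kappa[h]$ when $s=1$. So some $s\in[0,1]$ satisfies (1). Both $P^\mu$ and $P^{\mu^\kappa}$ dominate the measure $\omega f$, whose mass is $1-u(\kappa)$. This gives the total variation bound.

Next consider the histories $h$ at which $\ell$ first exceeds $\kappa$. An episode passes through at most one of them, and each has $\pi_0[h]\le e^{-\kappa}\mu[h]$. Hence $P^{\pi_0}(\ell^*>\kappa)\le e^{-\kappa}$. Since $P^\mu\le e^yP^{\pi_0}$ on $\{\ell\le y\}$, the first inequality of (5) follows.

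Integrating the tail bound gives $\mathbb E^{\pi_0}e^{\ell^*/2}\le2$. The Donsker–Varadhan inequality, $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$, then gives $\mathbb E^\mu\ell^*\le2\,\mathrm{KL}(P^\mu\|P^{\pi_0})+2\log2$. Markov's inequality completes the proof. □

Suppose the incumbent contains a term $\beta\,(p\rho+(1-p)\rho')$. We call $\rho$ and $\rho'$ *sibling policies*, and write $D=J(\rho)-J(\rho')$. A *sibling update* runs one of them for an episode, forms a signal $Y\in[-1,2]$, and sets

$$p:=p+\min\{p,(1-p)/2\}\,Y. \tag{6}$$

This keeps $p$ in $[0,1]$.

Call the signal *faithful* if, in every environment, its conditional mean is a non-negative multiple of $D$. The update changes the incumbent's value by $\beta\min\{p,(1-p)/2\}\,YD$. For a faithful signal, the conditional mean of this change is a non-negative multiple of $D^2$. So **a learner that changes its incumbent only by faithful sibling updates is non-degrading.**

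**Lemma 3.** *Suppose the signals are independent, identically distributed and bounded away from $-1$, with $g=\mathbb E\log(1+Y)>0$. After $n$ updates from $p_0>0$,*

$$\mathbb E(1-p_n)\le\frac{1+\log(1/p_0)}{ng}.$$

*Proof.* The update multiplies $p$ by $1+sY$, where $s=\min\{1,(1-p)/(2p)\}$. By concavity, $\log(1+sY)\ge s\log(1+Y)$. Also $\mathbb EY\ge g$. So the conditional expected increase of $p+\log p$ is at least

$$s(1+p)g\ge(1-p)g.$$

Since $p+\log p\le1$, summing gives $g\sum_{t<n}\mathbb E(1-p_t)\le1+\log(1/p_0)$. Finally, $\mathbb E(1-p_t)$ is non-increasing because $\mathbb EY>0$. □

We will also use the elementary bound

$$\mathbb E\frac1{N+1}\le\frac1{(m+1)r}\qquad\text{for }N\sim\mathrm{Binomial}(m,r). \tag{7}$$

### 4.2 The algorithm

In Algorithm 1, each return is first rounded at random to 0 or 1, preserving its mean. We call a 1 a win. To *halt* means to keep the incumbent $\pi_0$ for ever.

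---

**Algorithm 1** Sibling updates at capacity

**Given:** an initial policy $\pi_0$, a target $\mu$, and $\delta\in(0,1)$.

1. Run $\mu$ once and set $\kappa:=(1+\delta/2)\max\{1,\ell(\tau)\}$. Halt if $\kappa=\infty$.
2. Set $p:=e^{-\kappa}$, $\rho:=\mu^\kappa$ and $\rho':=(\pi_0-p\rho)/(1-p)$. The incumbent is $p\rho+(1-p)\rho'$.
3. Run each of $\rho$ and $\rho'$ for $m:=\lceil\sqrt\kappa\rceil$ episodes. Estimate each value by $(\text{wins}+1)/(m+2)$, giving $\hat a$ and $\hat b$. Halt if $\hat a\le\hat b$.
4. Choose $w\in[1/3,2/3]$ to maximise $I(w,\hat a,\hat b)$. Set $\hat\theta:=w\hat a+(1-w)\hat b$.
5. In every later episode, draw $Z\sim B_w$. Run $\rho$ if $Z=1$ and $\rho'$ otherwise. Apply (6) with
$$Y:=\frac{\hat a-\hat b}{\hat\theta(1-\hat\theta)}\,(Z-w)(R-\hat\theta).$$

---

The main theorem concerns a sequence of problems indexed by $K\to\infty$, each with its own dynamics, initial policy and target. The numbers $0\le b<a\le1$ are fixed.

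**Assumption 1.** *Under $P^\mu$, $\ell/K\to1$ in probability.*

**Assumption 2.** *The returns satisfy $J(\mu)\to a$ and $J(\pi_0)\to b$.*

The mean of $\ell$ under $P^\mu$ is $\mathrm{KL}(P^\mu\|P^{\pi_0})$, and Assumption 1 is a law of large numbers for $\ell$. For example, suppose each episode has $H$ binary decisions, $\pi_0$ tosses fair coins and $\mu$ is deterministic. Then $\ell=H\log2$ exactly, whatever the dynamics.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$ and write $C=C(a,b)$.*

*(a) Algorithm 1 is non-degrading. For all returns satisfying Assumption 2,*

$$n\ge(1+\delta)K/C\quad\Longrightarrow\quad\mathbb EJ(\pi_n)\to a.$$

*(b) There are returns in $\{0,1\}$ satisfying Assumption 2 for which every sequence of safe learners has*

$$n\le(1-\delta)K/C\quad\Longrightarrow\quad\mathbb EJ(\pi_n)\to b.$$

*The learners in (b) may be designed with knowledge of the target, the dynamics and these returns.*

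*Proof.* (a) *Non-degradation.* By Lemma 2, $\rho'$ is non-negative, and it satisfies (1) by linearity. Steps 1–4 leave the incumbent equal to $\pi_0$. Put $\hat r_1=\hat a$ and $\hat r_0=\hat b$, so that $\hat r_Z-\hat\theta=(\hat a-\hat b)(Z-w)$. Checking $R=0$ and $R=1$ gives

$$1+Y=\frac{B_{\hat r_Z}(R)}{B_{\hat\theta}(R)}\in\Bigl[\frac1{m+2},\,3\Bigr]. \tag{8}$$

The upper bound holds because $B_{\hat\theta}=wB_{\hat a}+(1-w)B_{\hat b}$ and $w\in[1/3,2/3]$. In every environment,

$$\mathbb E[(Z-w)(R-\hat\theta)]=w(1-w)D.$$

So the signal is faithful.

*The growth rate.* The limits below are in probability. By Assumption 1, $\kappa/K\to1+\delta/2$. Taking $y=(1+\delta/4)K$ in (5) gives $u(\kappa)\to0$. Hence $a':=J(\rho)\to a$. Since $e^{-\kappa}\to0$, we also have $b':=J(\rho')\to b$.

For any $r$ and any $\hat r\in(0,1)$,

$$\mathrm{kl}(r,\hat r)\le\frac{r^2}{\hat r}+\frac{(1-r)^2}{1-\hat r}-1.$$

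By (7), given step 1, each of $\mathrm{kl}(a',\hat a)$ and $\mathrm{kl}(b',\hat b)$ therefore has mean at most $1/(m+1)$. Both tend to zero. In particular $\hat a\to a$ and $\hat b\to b$, and the probability of halting tends to zero.

Given steps 1–4, the signals are independent and identically distributed. By (8),

$$
\begin{aligned}
g&=w\bigl[\mathrm{kl}(a',\hat\theta)-\mathrm{kl}(a',\hat a)\bigr]+(1-w)\bigl[\mathrm{kl}(b',\hat\theta)-\mathrm{kl}(b',\hat b)\bigr]\\
&\ge I(w,a',b')-\mathrm{kl}(a',\hat a)-\mathrm{kl}(b',\hat b).
\end{aligned}
$$

The function $I$ is uniformly continuous, and the maximum in (2) is attained in $[1/3,2/3]$. So the choice of $w$ gives $I(w,a',b')\to C$. Thus $g\ge C-o(1)$.

*The time taken.* Condition on steps 1–4, restricted to an event of probability tending to one on which these estimates hold. Until $p$ first reaches $1/3$, the update multiplies it by $1+Y$. So $\log p$ follows a random walk from $-\kappa$, whose steps have mean $g$ and size at most $\log(m+2)$.

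Let $n_1=\lfloor(1+3\delta/4)K/C\rfloor$. After $n_1$ steps, the unstopped walk has mean at least $(\delta/4-o(1))K$ and variance $O(K\log^2K)$. By Chebyshev's inequality, $p$ reaches $1/3$ within $n_1$ updates with probability tending to one.

At least $n-n_1-2m-1\ge(\delta/4-o(1))K/C$ updates then remain. Lemma 3, applied from that stopping time, shows that the final weight $p$ tends to 1. Hence $J(\pi_n)=pa'+(1-p)b'\to a$. Values are bounded, so their expectations converge too.

(b) Let $G=\{\ell>(1-\delta/2)K\}$. Then $P^\mu(G)\to1$ and $P^{\pi_0}(G)\le e^{-(1-\delta/2)K}$. Let the win probability be $a$ on $G$ and $b$ elsewhere. Every policy has value $J(\pi)=b+(a-b)P^\pi(G)$, so Assumption 2 holds. Taking $y=\delta K/4$ in (4) gives

$$\bar P_n(G)\le e^{-\delta K/4}+O(1/K)\to0.\qquad\square$$

On these returns, the best possible learning curve stays at $b$ for about $K/C$ episodes and then rises abruptly to $a$. The threshold is the same for safe and for non-degrading learners. It is also the same whether or not $a$, $b$ and $K$ are known, since Algorithm 1 uses none of them.

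Part (b) chooses the returns, and on other returns faster learning may be possible. In one familiar case no choice is involved. Suppose the dynamics are deterministic, and the win probability is $a$ on a set $S$ of successful trajectories and $b$ elsewhere. Let $\mu$ be $\pi_0$ conditioned on $S$. Then $\ell=K:=\log(1/P^{\pi_0}(S))$ under $P^\mu$, and the proof of (b) applies with $G=S$. As $K\to\infty$, the fastest non-degrading learner for that particular environment takes $(1+o(1))K/C(a,b)$ episodes. For noiseless returns this is $(1+o(1))\log_2(1/P^{\pi_0}(S))$, so the constant 2 in Theorem 1(a) cannot be reduced.

### 4.3 Comparison with STD(λ)

Step 5 changes the incumbent's plan by a non-negative multiple of

$$(R-\hat\theta)(Z-w)(\rho-\rho').$$

For $w=1/2$, this is proportional to the centred return times the plan that was played minus the plan of its sibling. The reward term of STD(1) has the same form, with feature vectors of sibling states in place of plans.

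Weaver and Baxter noted that STD aims at the true value difference, up to scale, when the observed policy chooses by a fair coin. Our learner tosses the coin itself and subtracts its bias. In addition, value is linear in the plan, so an update that is correct on average improves the policy on average. The greedy step from weights to policy has no such property.

These gains have a cost. STD(λ) watches a single trajectory, whereas Algorithm 1 needs restarts, test episodes and the action probabilities of $\pi_0$ and $\mu$.

## 5 Finite-Sample Results

Without Assumption 1, a target may stay close to $\pi_0$ in most episodes and depart far from it in a few. The relevant quantity is then

$$\Gamma_n(\mu)=\sup_{\kappa\ge4}\ \min\Bigl\{u(\kappa),\sqrt{\kappa\,u(\kappa)/n}\Bigr\}.$$

It depends on the dynamics and the two policies, but not on the returns. By (5),

$$\Gamma_n(\mu)\le\sqrt{\frac{2\,\mathrm{KL}(P^\mu\|P^{\pi_0})+2}{n}}. \tag{9}$$

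To attain $\Gamma_n$ we need a comparison that is more accurate when the siblings rarely differ.

**Lemma 4.** *Let $\rho,\rho'$ be siblings with initial weight $p_0\in(0,1)$ on $\rho$. Put $\Lambda=1+\log(1/p_0)$ and $v=\mathrm{TV}(\rho,\rho')$. There is a procedure that uses $2n$ episodes and only faithful updates, does not know $v$, and ends with a mixture $\sigma$ of the siblings satisfying*

$$\mathbb EJ(\sigma)\ge J(\rho)-\min\bigl\{v,\,18\sqrt{v\Lambda/n}\bigr\}.$$

We call this procedure a *contest of length $n$* of $\rho$ against $\rho'$.

*Proof.* In each episode, choose a sibling by a fair coin and compute

$$W=\frac{\rho[\tau]-\rho'[\tau]}{\rho[\tau]+\rho'[\tau]}.$$

The trajectory has law $\omega(\rho+\rho')/2$, so $\mathbb E[RW]=D/2$ and $\mathbb E|W|=v$.

In each of the first $n$ episodes, increase a counter $N$ with probability $|W|$. Then $N\sim\mathrm{Binomial}(n,v)$. Set $\eta=\min\{1/2,\sqrt{\Lambda/(N+1)}\}$. In the other $n$ episodes, apply (6) with the faithful signal $Y=\eta RW$.

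The shortfall is $J(\rho)-J(\sigma)=D(1-p_n)$, which is at most $v$. The claim is immediate if $D\le0$ or $nv<\Lambda$, so assume neither holds.

Condition on $\eta$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $g\ge\eta D/2-\eta^2v$. If $D>4\eta v$, then $g\ge\eta D/4$, and Lemma 3 bounds the expected shortfall by $4\Lambda/(\eta n)$. Otherwise the shortfall is at most $4\eta v$.

By Jensen's inequality, (7) and $nv\ge\Lambda\ge1$,

$$\mathbb E\eta\le\sqrt{\frac\Lambda{nv}},\qquad \mathbb E\frac1\eta\le2+\sqrt{\frac{nv+1}\Lambda}\le(2+\sqrt2)\sqrt{\frac{nv}\Lambda}.$$

Adding the bounds for the two cases gives $4(3+\sqrt2)\sqrt{v\Lambda/n}\le18\sqrt{v\Lambda/n}$. □

Algorithm 2 takes its targets from an arbitrary learning algorithm $\mathcal A$, such as TD(λ). It passes weight through a sequence of truncations of the target. Comparisons between deep truncations start from very small weights, but their siblings rarely differ, and Lemma 4 balances these two effects.

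---

**Algorithm 2** Following an arbitrary learning algorithm

**Given:** an initial policy $\pi_0$ and an algorithm $\mathcal A$. Let $\kappa_j=2^{j+2}$ and $c_j=e^{-2\kappa_j}$.

**For** phase $k=1,2,\dots$, put $n=2^k$. The incumbent has the form $(1-2/n)\chi+(2/n)\pi_0$, where $\chi$ is a policy.

1. Continue $\mathcal A$ until it has had $n$ episodes of its own. Let $\mu$ be its output.
2. Set aside $\pi_0/n$ as a reserve. Split the other $\pi_0/n$ into the terms $(c_j/n)\mu^{\kappa_j}$, for $0\le j\le k$, and a remainder.
3. Set $\sigma_k:=\mu^{\kappa_k}$. For $j=k-1,\dots,0$, hold a contest of length $\lceil n/k\rceil$ of $\sigma_{j+1}$ against $\mu^{\kappa_j}$, starting from their weights in the incumbent. The resulting mixture $\sigma_j$ carries their combined weight.
4. Hold a contest of length $n$ of $\sigma_0$ against the mixture of all other terms except the reserve. The result is the new $\chi$.

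---

**Theorem 3.** *(a) Algorithm 2 is non-degrading. Let $\mu_n$ be the output of $\mathcal A$ after $n=2^k$ episodes, where $k\ge1$. In every environment, for all $t\ge12n$,*

$$\mathbb EJ(\pi_t)\ \ge\ \mathbb EJ(\mu_n)-58\,k^{3/2}\,\mathbb E\Gamma_n(\mu_n)-58\sqrt{k/n}.$$

*(b) Fix any dynamics, any $\pi_0$, any deterministic $\mu$, any $n\ge1$ and any $\kappa\ge4$. There are returns in $\{0,1\}$ under which $\mu$ is optimal and every safe learner has*

$$\mathbb EJ(\pi_n)\ \le\ J(\mu)-\frac18\min\Bigl\{u(\kappa),\sqrt{\kappa\,u(\kappa)/n}\Bigr\}.$$

*Proof.* (a) By Lemma 2,

$$\sum_jc_j\mu^{\kappa_j}\le\sum_je^{-\kappa_j}\pi_0\le\pi_0.$$

So the remainder in step 2 is a non-negative multiple of a plan. The incumbent changes only by faithful updates, and the learner is non-degrading. A phase ends with incumbent $(1-1/n)\chi+\pi_0/n$, as the next phase requires.

Phase $k$ uses at most $n+2(n+k)+2n\le6n$ episodes, so it is complete by episode $12n$. By non-degradation, it suffices to prove the bound at the end of the phase. Condition on $\mu$ and write $\Gamma=\Gamma_n(\mu)$.

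Since $\kappa_k=4n$, we have $u(\kappa_k)\le\Gamma$. Hence $J(\sigma_k)\ge J(\mu)-\Gamma$.

In contest $j$ of step 3, $\sigma_{j+1}$ is a mixture of truncations at levels above $\kappa_j$. Both siblings are therefore within $u(\kappa_j)$ of $\mu$ in total variation, so $v\le2u(\kappa_j)$. The relative weight of $\sigma_{j+1}$ is at least $c_{j+1}$, so $\Lambda\le1+4\kappa_j\le5\kappa_j$. By Lemma 4, the expected loss from $\sigma_{j+1}$ to $\sigma_j$ is at most

$$\min\Bigl\{2u(\kappa_j),\,18\sqrt{10k\,\kappa_ju(\kappa_j)/n}\Bigr\}\le57\sqrt k\,\Gamma.$$

There are $k$ such contests, so $\mathbb EJ(\sigma_0)\ge J(\mu)-58k^{3/2}\Gamma$.

In step 4, the relative weight of $\sigma_0$ is at least $e^{-8}/n$. So $\Lambda\le10k$, and the expected loss is at most $57\sqrt{k/n}$. The reserve costs at most a further $1/n$.

(b) Write $u=u(\kappa)$, which we may assume is positive. Since $\mu$ is deterministic, $\ell(h)=-\log\pi_0[h]$ is non-decreasing along its trajectories. Let

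$$G=\{\tau:\ \mu[\tau]=1,\ \pi_0[\tau]<e^{-\kappa}\}.$$

Then $u=P^\mu(G)=\sum_{\tau\in G}\omega(\tau)$. Consequently $P^\pi(G)\le u$ for every policy $\pi$, and $P^{\pi_0}(G)\le e^{-\kappa}u$.

Let the win probability be $1/2+\varepsilon$ on $G$ and $1/2$ elsewhere, where

$$\varepsilon=\min\Bigl\{\frac12,\ \frac14\sqrt{\frac\kappa{nu}}\Bigr\}.$$

Then $\mu$ is optimal. Compare this environment with the flat one whose returns are fair coins. Each episode lands in $G$ with conditional probability at most $u$, and $\mathrm{kl}(1/2+\varepsilon,1/2)\le4\varepsilon^2$. So the KL divergence between the two runs is at most $4nu\varepsilon^2\le\kappa/4$.

After the run, toss a coin with bias $P^{\pi_n}(G)/u$. In the flat environment it lands heads with probability at most $e^{-\kappa}$, by Lemma 1. Let $q$ be this probability in the true environment. Data processing gives $q\kappa-\log2\le\kappa/4$, so $q\le1/2$. Therefore

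$$J(\mu)-\mathbb EJ(\pi_n)=\varepsilon u(1-q)\ge\varepsilon u/2,$$

which gives the claim. □

For a deterministic target, part (b) shows that the worst-case shortfall over returns is at least $\Gamma_n(\mu)/8$. Since $\Gamma_{12n}\ge\Gamma_n/\sqrt{12}$, part (a), with $\mathcal A$ always returning $\mu$, matches this up to a factor $O(\log^{3/2}n)$ and the additive term. The match holds separately for every choice of dynamics and initial policy, although Algorithm 2 is not told the dynamics.

For any target, (9) shows that $\tilde O\bigl((1+\mathrm{KL}(P^\mu\|P^{\pi_0}))/\epsilon^2\bigr)$ episodes suffice to come within $\epsilon$ of its value. There is no further dependence on the horizon or on the numbers of states and actions.

## 6 Conclusion

We have answered the question of Weaver and Baxter for episodic problems, with degradation measured in expectation and excluded in every environment. A rule that keeps a memoryless policy cannot avoid degradation unless it never changes that policy. A rule that holds mixtures and runs test episodes can, but it must draw every bit of policy change from the returns. When the log-likelihood ratio concentrates about a large $K$, the worst-case learning time is $(1+o(1))K/C(a,b)$, and a sibling-difference update attains it. Without concentration, $\Gamma_n$ gives the worst-case shortfall for deterministic targets, up to a polylogarithmic factor and an additive $O(\sqrt{\log n/n})$.

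The lower bounds apply to every safe learner, including those trained by self-play. The upper bounds protect the incumbent, and make no promise about the returns collected in test episodes.
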